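# Testing strategic experts who answer as the data arrive

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal wants to find out whether an expert knows the process that generates the data. The process lies in a closed De Finetti class: a closed set consisting of all mixtures of elementary processes that infinite data identify. The future is not discounted, and the expert is not bound to a theory at the outset. In each period he states the probabilities of all histories of some finite length, and his answers must fit a single process in the class.

We show that a bounded Borel contract can screen a truthful informed expert from an uninformed one if and only if the set of elementary processes is *not* closed. Equivalently, screening is possible exactly when the elementary process cannot be estimated uniformly. It is therefore impossible for exchangeable processes, and possible for partially exchangeable and for stationary processes. If the elementary processes are dense in a class with more than one member, some test passes the informed expert with probability close to one, while the uninformed expert cannot guarantee any positive chance of passing.

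## 1. Introduction

Expert advice often takes the form of a prior. The parties agree on a statistical model, and the expert supplies the odds of its parameter values. The client would like to know whether these odds rest on any information.

Call the client Alice and the expert Bob. Alice offers a contract whose payments depend on Bob's announcements and on the data. If Bob is informed, he announces the true process and computes his expected payoff. If he is uninformed, he announces strategically and evaluates the contract under the least favorable process. A contract screens if only the informed Bob accepts it.

Since Foster and Vohra (1998) and Sandroni (2003), many papers have found that screening fails; see in particular Olszewski and Sandroni (2007, 2009a). Al-Najjar and Sandroni (2013) prove that it fails on every convex class of processes when Bob discounts the future. Their result covers every class with a De Finetti-style representation, so under discounting the choice among such classes is irrelevant.

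Without discounting there are positive results. Dekel and Feinberg (2006) and Olszewski and Sandroni (2009b) obtain them for the class of all processes, Al-Najjar et al. (2010) for a class with learnable representations, and Sandroni and Shmaya (2014) for binary exchangeable processes. In these papers the uninformed Bob draws an entire theory before he sees any data. Under that assumption the class again hardly matters. Alice can list infinitely many identifiable parameter values and reject Bob if the realized one lies in the far tail of his prior over the list. Bob must then outbid Nature in naming a large integer, which he cannot be sure of doing.

A theory, however, is an infinite list of probabilities, and Alice collects only finitely many at a time. She can check that Bob's answers are mutually consistent. She cannot check that he decided on them in advance. We therefore let Bob answer as the data arrive. In each period he states the probabilities of all histories up to a finite horizon, including histories that can no longer occur. The horizon may grow as fast as Alice wishes, and all the answers must come from one process in the class. We ask which classes now permit screening.

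We answer this question for all closed De Finetti classes and bounded Borel contracts. *Screening is impossible if and only if the set of elementary processes is closed.* This is also the condition under which the elementary process can be estimated to any given accuracy from a sample whose size is fixed in advance. So Alice can screen an expert exactly when she cannot learn the process uniformly by herself.

The criterion separates classes that convexity treats alike. On exchangeable processes, every Borel test that passes the informed expert can be passed by an uninformed one whose answers all agree with a single prior. This includes the test of Sandroni and Shmaya (2014). On partially exchangeable or stationary processes, a contract based on one-period forecasts screens. For binary data invariant under a countably infinite group, screening is impossible exactly when the group has Kazhdan's property (T).

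The closest impossibility results are due to Shmaya (2008, 2011). He uses determinacy of infinite games to manipulate Borel tests of forecasts made along the realized path, including forecasts over long finite horizons, when all processes are allowed. We build on that approach. Here Bob also faces counterfactual questions, must stay within a given class, and sees Nature's choice only through noise. Arieli and Levy (2015) show that determinacy under noisy monitoring depends on the sense in which the past is eventually learned. Pomatto (2021) characterizes testable classes in a different model, in which the forecaster reports his law at the outset.

Three restrictions should be kept in mind. Alice asks only for probabilities of finite-horizon events; one question about the tail of Bob's prior would restore the contest of large integers. The informed expert answers truthfully, as in Al-Najjar and Sandroni (2013). Finally, the class is closed, which excludes the class of Al-Najjar et al. (2010).

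Section 2 sets out the model and Section 3 states the results. Section 4 concludes. Section 5 contains the proofs.

## 2. Basic definitions

Outcomes belong to a finite set $S$ with at least two elements. The set of *paths* is $\Omega=S^\infty$, with the product topology. The first $t$ outcomes of a path $s$ form the *history* $s_t$, and $C(h)$ is the set of paths that begin with the history $h$. A function or event on $\Omega$ is *finite-horizon* if it depends on finitely many outcomes.

We write $\Delta(X)$ for the Borel probability measures on $X$, with the weak\*-topology. A *process* is an element of $\Delta(\Omega)$. For a process $P$, let $E^P$ be its expectation operator, $P|_n$ its marginal on $S^n$, and $P(h)=P(C(h))$. Put
$$\|P-P'\|_n=\sum_{h\in S^n}|P(h)-P'(h)|.$$
This quantity is nondecreasing in $n$.

**Definition 1.** A set $\Theta\subseteq\Delta(\Omega)$ is a *De Finetti class* if there are a nonempty Borel set $F\subseteq\Delta(\Omega)$ of *elementary processes* and a Borel map $\hat\theta:\Omega\to F$ such that
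$$\Theta=\Big\{\int\theta\,\mu(d\theta):\mu\in\Delta(F)\Big\}\qquad\text{and}\qquad\theta(\hat\theta=\theta)=1\ \text{ for all }\theta\in F.$$
The class is *closed* if $\Theta$ is closed in $\Delta(\Omega)$.

The second condition says that infinite data identify the elementary process. It implies that each $P\in\Theta$ has a unique *prior* $\mu_P$, the law of $\hat\theta$ under $P$, and that $F$ is the set of extreme points of $\Theta$. The set $F$ need not be closed when $\Theta$ is.

**Definition 2.** The class is *uniformly learnable* if for every history $h$ and every $\varepsilon>0$ there is a finite-horizon $g:\Omega\to[0,1]$ with $E^\theta|g-\theta(h)|\le\varepsilon$ for all $\theta\in F$.

### 2.1. Contracts

A *schedule* is a nondecreasing sequence of integers $n(t)>t$, for $t=0,1,\dots$. In period $t$, having seen $s_t$, Bob states a probability for each history of length $n(t)$. Along every path, his statements must be the marginals of a single $Q\in\Theta$. We call $Q$ his *theory*. The schedule is fixed and arbitrary throughout.

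A *contract* is a bounded Borel function $U:\Theta\times\Omega\to\mathbb R$, where $U(Q,s)$ is Bob's payoff. A *test* is a contract with values $1$ (pass) and $0$ (fail). An informed expert reports the true process, so he is assured of
$$I(U)=\inf_{P\in\Theta}E^P\,U(P,\cdot).$$

**Definition 3.** A *strategy* consists of a private random variable $\xi$, independent of the data, and a measurable map $(\xi,s)\mapsto Q^{\xi,s}\in\Theta$ such that, for every $t$, the marginal $Q^{\xi,s}|_{n(t)}$ depends on $s$ only through $s_t$.

Given a strategy, let $\lambda_P$ be the law of $(Q^{\xi,s},s)$ when $s$ has law $P$. An uninformed expert is assured of
$$V(U)=\sup_{\text{strategies}}\ \inf_{P\in\Theta}\int U\,d\lambda_P .$$

**Definition 4.** A contract $U$ *screens* if $V(U)<I(U)$.

In that case, after a constant is added to $U$, the informed expert always accepts and the uninformed expert refuses. Random theories drawn at period zero are the strategies that do not depend on $s$.

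Some contracts use little information. We call $U$ *block-prequential* if there are dates $0=T_{-1}<T_0<T_1<\cdots$ such that $U(Q,s)$ depends on $Q$ only through the numbers $Q(h)$ with $h\in S^{T_j}$ extending $s_{T_{j-1}}$, for $j\ge0$. These numbers amount to Bob's forecasts of the next block given the realized past. We call $U$ *prequential* if all blocks have length one.

A contract *consists of dated transfers* if $U(Q,s)=\sum_{t\ge0}u(Q,s_t)$, where $u(Q,s_t)$ depends only on $s_t$ and $Q|_{n(t)}$, and $\sum_t|u(Q,s_t)|$ is uniformly bounded.

## 3. Main results

**Proposition 1.** *Let $\Theta$ be a closed De Finetti class. The following are equivalent.*

*(a) No contract screens.*

*(b) The set $F$ of elementary processes is closed.*

*(c) The class is uniformly learnable.*

Conditions (b) and (c) do not involve the schedule, so asking questions faster does not change the answer. When they hold, Alice fails even with contracts that use Bob's entire theory and the entire path. When they do not, much simpler contracts succeed.

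**Proposition 2.** *Let $\Theta$ be a closed De Finetti class, and suppose that a sequence of elementary processes converges to some $R\notin F$.*

*(i) There is a block-prequential screening contract that consists of dated transfers.*

*(ii) If the prior $\mu_R$ has an atom, there is a prequential screening contract.*

The contract in (i) has the form studied by Al-Najjar and Sandroni (2013), with a discount factor of one. The contract we construct for (ii) is settled on the infinite path.

Proposition 2 gives a gap between the two experts that may be small. If every process in the class is a limit of elementary ones, the gap is nearly as large as possible.

**Proposition 3.** *Let $\Theta$ be a closed De Finetti class with more than one member, and suppose that $F$ is dense in $\Theta$. For every $\varepsilon>0$ there is a test $U$ with $I(U)\ge1-\varepsilon$ and $V(U)=0$.*

This test uses Bob's answers to counterfactual questions.

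We now apply these results. Recall that a process is *partially exchangeable* if it gives equal probability to histories with the same first outcome and the same transition counts.

**Corollary 1.**

*(i) No contract screens on the class of all processes, or on the class of exchangeable processes.*

*(ii) A prequential contract screens on the class of partially exchangeable processes, and on the class of stationary processes. The conclusion of Proposition 3 also holds for stationary processes.*

*(iii) Let binary outcomes be indexed by a countably infinite group $\Gamma$ and observed in a fixed order. Let $\Theta$ be the class of processes invariant under translation by $\Gamma$. If $\Gamma$ has property (T), no contract screens. Otherwise the conclusion of Proposition 3 holds.*

### 3.1. Intuition behind the proofs

An uninformed Bob protects himself by holding some probability in reserve for elementary processes that the data have not yet excluded. What matters is where this reserve ends up if he never releases it.

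Consider stationary binary processes. Let $\theta_k$ alternate $k$ zeros with $k$ ones, starting at a random point of the cycle. These processes are elementary, but they converge to an equal mixture of the two constant paths. Suppose Bob keeps seeing zeros. If he keeps a reserve for ever longer cycles, his final theory gives weight to the constant path of ones. Alice can fine him for this, and compensate honest holders of such theories by a bonus on paths that Nature need not choose. If instead he releases the reserve, he is exposed to a still longer cycle. This resembles the endurance game in Shmaya (2011, Example 2.3). We show that every non-elementary limit of elementary processes creates the same dilemma.

When $F$ is closed, the data reveal the elementary process digit by digit, on a known timetable. Bob is then playing a game in which he sees Nature's moves with a delay. Determinacy turns his ability to answer each strategy of Nature into a single strategy that answers all of them. Two further steps are needed. His theory must react to the elementary process but not to sampling noise, since the contract could detect the latter. His later revisions must also leave his earlier answers exactly unchanged.

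The test in Proposition 3 exploits the first of these requirements. It forces Bob to adapt his theory to the data. When $F$ is dense, whatever he adapts to is sampling noise under some other elementary process, and there the test rejects him for overfitting.

## 4. Conclusion

With discounting, convexity rules out screening. Without discounting, and with an expert who answers over time, screening on a closed De Finetti class is possible exactly when the elementary processes do not form a closed set. Two questions remain open here: how to characterize screening on classes that are not closed, and whether one-period forecasts suffice when every non-elementary limit has an atomless prior.

## 5. Proofs

We use two published theorems.

**Theorem 5.1 (Fan, 1953).** *Let $X$ be a compact convex subset of a Hausdorff topological vector space and let $Y$ be a convex set. If $H:X\times Y\to\mathbb R$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yH=\sup_y\min_xH$.*

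**Theorem 5.2 (Martin, 1975).** *In an infinite two-player win-lose game of perfect information, with countably many moves at each position and a Borel winning set, one player has a winning strategy.*

Two facts follow from Definition 3. First, $\lambda_R\ge\alpha\lambda_P$ whenever $R\ge\alpha P$ as measures. Second, if a Borel set $E\subseteq\Theta\times\Omega$ depends only on $Q|_n$ and $s_n$ for some $n$, then
$$P\mapsto\lambda_P(E)\ \text{ is continuous.}\tag{5.1}$$
Indeed, the probability over $\xi$ that $(Q^{\xi,s},s)\in E$ is a function of $s_n$.

We also use the following *retraction* of a countable product of finite sets onto a nonempty closed subset $Y$. Copy the argument for as long as its initial segment extends to a point of $Y$, and then complete it by a preselected extension. This map fixes $Y$, and each initial segment of the image depends only on the corresponding segment of the argument.

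### 5.1. Uniform learning

The first lemma is a standard use of the minimax theorem in statistics. For related results on estimation, see Le Cam and Schwartz (1960).

**Lemma 1.** *Let $X$ be a compact metric space and let $x\mapsto P_x\in\Delta(\Omega)$ be continuous. Let $\ell:X\times\Omega\times[0,1]\to\mathbb R$ be continuous, and convex in its last argument. Suppose that a Borel $\psi:\Omega\to[0,1]$ satisfies $\int\ell(x,s,\psi(s))P_x(ds)\le0$ for all $x$. Then, for every $\eta>0$, some finite-horizon $g:\Omega\to[0,1]$ satisfies $\int\ell(x,s,g(s))P_x(ds)\le\eta$ for all $x$.*

**Proof.** For $\nu\in\Delta(X)$ and finite-horizon $g$, let
$$H(\nu,g)=-\iint\ell(x,s,g(s))\,P_x(ds)\,\nu(dx).$$
This is continuous and affine in $\nu$, and concave in $g$. For fixed $\nu$, the function $\psi$ is an almost sure limit of finite-horizon functions under $\int P_x\,\nu(dx)$. Hence $\sup_gH(\nu,g)\ge0$ by bounded convergence. Theorem 5.1 gives $\sup_g\min_\nu H\ge0$. $\square$

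**Lemma 2.** *Conditions (b) and (c) of Proposition 1 are equivalent.*

**Proof.** If $F$ is closed, apply Lemma 1 with $X=F$, $P_\theta=\theta$, $\ell(\theta,s,y)=|y-\theta(h)|$ and $\psi(s)=\hat\theta(s)(h)$.

Conversely, assume (c), and let elementary processes $\theta_k$ converge to $R$. Then $R\in\Theta$. Take $g$ as in Definition 2. Passing to the limit gives $E^R|g-R(h)|\le\varepsilon$, and integrating over $\mu_R$ gives $E^R|g-\hat\theta(h)|\le\varepsilon$. Since $\varepsilon$ and $h$ are arbitrary, $\hat\theta=R$ almost surely under $R$. So $R\in F$. $\square$

### 5.2. Impossibility of screening

In this subsection $F$ is closed. Fix a contract, rescaled so that $0\le U\le1$, and put $c=I(U)$. We show that $V(U)\ge c$. This is trivial if $c=0$, so fix $0<\delta<c/3$. Put $\delta_t=\delta2^{-t}$ for $t\ge1$.

We first encode the elementary process by digits that Bob can read from the data. The random rounding is the device used for replicable estimation by Impagliazzo et al. (2022).

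**Lemma 3.** *There are finite sets $Z_1,Z_2,\dots$ with product $Z$, a continuous $\pi:Z\to F$, a random seed $r$, and measurable maps $\kappa(r,\theta)\in Z$ and $\hat z(r,s)\in Z$ with the following properties. The digit $\hat z_t$ depends on $s$ only through $s_t$. For every $\theta\in F$ we have $\pi(\kappa(r,\theta))=\theta$, and $\hat z(r,s)=\kappa(r,\theta)$ with probability at least $1-\delta$ when $s$ is drawn from $\theta$ independently of $r$.*

**Proof.** Let $h_1,h_2,\dots$ list every history infinitely often. By Lemma 2 there are dates $1\le t_1<t_2<\cdots$ and functions $g_i$ of $s_{t_i}$, with values in $[0,1]$, such that $E^\theta|g_i-\theta(h_i)|\le\delta_i/i$ for all $\theta\in F$. Let $Z_{t_i}=\{0,\dots,i\}$, and let the other $Z_t$ be singletons. With $r_1,r_2,\dots$ independent and uniform on $[0,1)$, set
$$\kappa_{t_i}=\lfloor i\,\theta(h_i)+r_i\rfloor,\qquad\hat z_{t_i}=\lfloor i\,g_i(s)+r_i\rfloor .$$
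These differ with probability at most $iE^\theta|g_i-\theta(h_i)|\le\delta_i$.

The pairs $(z,\theta)\in Z\times F$ with $|z_{t_i}/i-\theta(h_i)|\le1/i$ for all $i$ form a compact set containing every pair $(\kappa(r,\theta),\theta)$. Each $z$ is paired with at most one $\theta$. So this set is the graph of a continuous map on a closed subset of $Z$. Compose that map with a retraction to obtain $\pi$. $\square$

The next lemma turns successive approximations of a process into answers that never need correction.

**Lemma 4.** *There are numbers $e_t>0$, finite sets $A_t\subseteq\Theta$ for $t\ge0$, and a map $Q:\prod_tA_t\to\Theta$ such that:*

*(i) every $P\in\Theta$ is within $e_t$ of $A_t$ in $\|\cdot\|_{n(t)}$;*

*(ii) $Q(a)|_{n(t)}$ depends only on $a_0,\dots,a_t$;*

*(iii) if $P\in\Theta$ and $\|a_t-P\|_{n(t)}\le2e_t$ for all $t$, then $Q(a)=(1-\delta)P+\delta P'$ for some $P'\in\Theta$.*

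**Proof.** Let $P^*=\sum_{i\ge1}2^{-i}P_i$, where $(P_i)$ is dense in $\Theta$. Then $P^*|_n$ is in the relative interior of $\Theta|_n=\{P|_n:P\in\Theta\}$. Otherwise some linear functional, nonconstant on $\Theta|_n$, would attain its maximum at $P^*|_n$. It would then attain it at every $P_i|_n$, contradicting density.

So there is $\rho_t>0$ such that $\Theta|_{n(t)}$ contains all points of its affine hull within $\rho_t$ of $P^*|_{n(t)}$. Choose $e_t$ decreasing to zero with $4e_t\le\delta_{t+1}\rho_t$, and choose finite sets $A_t$ satisfying (i).

Call $a$ *regular* if $\|a_{t+1}-a_t\|_{n(t)}\le4e_t$ for all $t$. Every sequence as in (iii) is regular, and the regular sequences form a nonempty closed set. For regular $a$, choose $R_{t+1}\in\Theta$, depending only on $t$, $a_t$ and $a_{t+1}$, with
$$R_{t+1}|_{n(t)}=P^*|_{n(t)}+\frac{1-\delta}{\delta_{t+1}}\,(a_t-a_{t+1})|_{n(t)} .$$
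Define
$$Q_t=(1-\delta)a_t+\sum_{i=1}^t\delta_iR_i+\sum_{i>t}\delta_iP^*\in\Theta .$$
Then $Q_{t+1}|_{n(t)}=Q_t|_{n(t)}$. Hence $Q_t$ converges to some $Q(a)\in\Theta$ with $Q(a)|_{n(t)}=Q_t|_{n(t)}$. Extend $Q$ to all sequences by a retraction. This gives (ii). Under the hypothesis of (iii), $a_t\to P$, so $Q(a)=(1-\delta)P+\sum_i\delta_iR_i$. $\square$

By (ii), the map $Q$ is continuous. Therefore
$$\bar U(a,z)=E^{\pi(z)}\,U(Q(a),\cdot)$$
is a Borel function with values in $[0,1]$.

Since $\pi$ is uniformly continuous, there are integers $0=d_{-1}<d_0<d_1<\cdots$ such that
$$\|\pi(z)-\pi(z')\|_{n(t)}\le e_t\quad\text{whenever $z$ and $z'$ share their first $d_t$ digits.}\tag{5.2}$$
Note that $d_t\ge t+1$. Let $G_i$ be a finite subset of $\Delta(Z_i)$ that is $\delta_i$-dense in the $\ell^1$ norm. A *rule* for digit $i$ is a function $k_i:Z_1\times\dots\times Z_{i-1}\to G_i$. Let $K$ be the compact space of sequences $k=(k_1,k_2,\dots)$ of rules.

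The following game of perfect information adapts the auxiliary game of Martin (1998). Announcing a randomization before it is carried out follows Shmaya (2011). Put $v_0=c-3\delta$. Round $t=0,1,\dots$ has three moves.

1. Nature announces the rules $k_i$ for $d_{t-1}<i\le d_t$.
2. Bob chooses $a_t\in A_t$ and a rational-valued $\varphi_t:Z_{t+1}\to[0,1]$ such that
$$\sum_{x\in Z_{t+1}}k_{t+1}(x\mid z_1,\dots,z_t)\,\varphi_t(x)\ge v_t.\tag{5.3}$$
3. Nature chooses any $z_{t+1}\in Z_{t+1}$, and $v_{t+1}=\varphi_t(z_{t+1})$.

The choice $\varphi_t\equiv1$ is always legal. Bob wins if $\limsup_tv_t\le\bar U(a,z)$.

**Lemma 5.** *Bob has a winning strategy.*

**Proof.** If not, Nature has a winning strategy $\sigma$ by Theorem 5.2. No position consistent with $\sigma$ has $v_t=0$, since Bob would win from there by always choosing $\varphi\equiv0$.

We construct a single sequence $a$ and a measure $\nu\in\Delta(Z)$, by induction on $t$. At step $t$, each string $y\in Z_1\times\dots\times Z_t$ is *live* or *dead* and has a value $f(y)\in[0,1]$.

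- A live string has an attached position at the start of round $t$, consistent with $\sigma$. In it Bob has chosen $a_0,\dots,a_{t-1}$, the digits are $y$, and $v_t=f(y)$. This position extends those attached to the prefixes of $y$.
- A dead string has $f(y)=1$, and all its extensions are dead.

The empty string is live, with value $v_0$.

Suppose step $t$ is complete. For $d_{t-1}<i\le d_t$, define the $\nu$-conditional law of $z_i$ given the earlier digits as follows. If $(z_1,\dots,z_t)$ is live, use the rule $k_i$ that $\sigma$ announces at its position. Otherwise use the uniform law. This is legitimate because $i>t$. The $\nu$-law of the first $d_t$ digits is now fixed. Take any $\nu_t\in\Delta(Z)$ with this marginal, and choose $a_t\in A_t$ within $e_t$ of $\int\pi\,d\nu_t$ in $\|\cdot\|_{n(t)}$.

Let $y$ be live of length $t$, and consider its position after Nature's announcement. There $p=k_{t+1}(\cdot\mid y)$ is the $\nu$-conditional law of $z_{t+1}$ given $y$. For $x\in Z_{t+1}$, put
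$$\psi(x)=\inf\{\varphi(x):\ \varphi\text{ is legal and }\sigma\text{ answers }(a_t,\varphi)\text{ with }x\},$$
where $\inf\varnothing=1$. We claim that $\sum_xp(x)\psi(x)\le f(y)$. Otherwise there is a legal $\varphi$ with $\varphi(x)<\psi(x)$ where $\psi(x)>0$, and $\varphi(x)=0$ elsewhere. The answer $x$ of $\sigma$ to $(a_t,\varphi)$ has $\varphi(x)>0$, by the first paragraph. So $\varphi(x)<\psi(x)$, contradicting the definition of $\psi$.

If the set defining $\psi(x)$ is empty, declare $yx$ dead. Otherwise choose a legal $\varphi$ that $\sigma$ answers with $x$ and that has $\varphi(x)\le\psi(x)+\delta_{t+1}$. Attach the resulting position to $yx$. This completes step $t+1$.

Write $f_t=f(z_1,\dots,z_t)$. By the claim, $f_t-\sum_{i\le t}\delta_i$ is a bounded supermartingale under $\nu$. So $f_t$ converges almost surely, and its limit has mean at most $v_0+\delta$. Moreover, $\bar U(a,z)\le\limsup_tf_t$ for every $z$. This is clear if some prefix of $z$ is dead, and otherwise it holds because $\sigma$ wins. Hence
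$$\int\bar U(a,z)\,\nu(dz)\le c-2\delta .$$

Now let $P=\int\pi\,d\nu\in\Theta$. By (5.2), $\|a_t-P\|_{n(t)}\le2e_t$ for all $t$. Lemma 4(iii) gives
$$c\le E^{Q(a)}U(Q(a),\cdot)\le E^PU(Q(a),\cdot)+\delta=\int\bar U(a,z)\,\nu(dz)+\delta\le c-\delta,$$
a contradiction. $\square$

Fix a winning strategy for Bob. Let $a(k,z)$ and $v_t(k,z)$ be the results when Nature announces $k$ and chooses $z$. They are continuous in $(k,z)$, and $a_t$, $\varphi_t$ and $v_t$ depend on $z$ only through $z_1,\dots,z_t$.

In the contracting problem nobody announces rules, so Bob must make them up. The next step is in the spirit of Sandroni (2003) and Vovk and Shafer (2005).

**Lemma 6.** *There is $\chi\in\Delta(K)$ such that $\int\bar U(a(k,z),z)\,\chi(dk)\ge c-4\delta$ for all $z\in Z$.*

**Proof.** Let $\nu$ be a finitely supported distribution of pairs $(z,T)\in Z\times\mathbb N$. Choose $k\in K$ so that $k_{t+1}(\cdot\mid z_1,\dots,z_t)$ is within $\delta_{t+1}$ of the $\nu$-conditional law of $z_{t+1}$ given $z_1,\dots,z_t$ and $T>t$, whenever that law is defined. By (5.3),
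$$E^\nu v_T(k,z)=v_0+\sum_{t\ge0}E^\nu\big[\mathbf 1\{T>t\}(v_{t+1}-v_t)\big]\ge v_0-\delta .$$

Apply Theorem 5.1 to $H(\chi,\nu)=-\int E^\nu v_T(k,z)\,\chi(dk)$, which is affine in each argument and continuous in $\chi$. We obtain $\chi$ with $\int v_T(k,z)\,\chi(dk)\ge v_0-\delta$ for all $z$ and $T$. Since Bob's strategy wins, Fatou's lemma gives
$$\int\bar U(a(k,z),z)\,d\chi\ge\int\limsup_Tv_T\,d\chi\ge\limsup_T\int v_T\,d\chi\ge c-4\delta.\qquad\square$$

**Proof of Proposition 1.** Lemma 2 shows that (b) and (c) are equivalent. Proposition 2(i), proved below, shows that (a) implies (b).

Assume (b). Bob draws $k$ from $\chi$ and, independently, the seed $r$. With $\xi=(k,r)$, he uses
$$Q^{\xi,s}=Q\big(a(k,\hat z(r,s))\big).$$
By Lemmas 3 and 4(ii), this is a strategy.

Let the data follow $\theta\in F$. Replacing $\hat z(r,s)$ by $\kappa=\kappa(r,\theta)$ changes Bob's expected payoff by at most $\delta$. After the replacement his theory is independent of $s$. Since $\pi(\kappa)=\theta$, his expected payoff given $r$ is then $\int\bar U(a(k,\kappa),\kappa)\,d\chi\ge c-4\delta$.

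So he obtains at least $c-5\delta$ under every $\theta\in F$, and by integration under every $P\in\Theta$. As $\delta$ is arbitrary, $V(U)\ge I(U)$. $\square$

### 5.3. Screening contracts

Suppose that a sequence in $F$ converges to $R\notin F$. Then $R\in\Theta$, and we may take the terms of the sequence to be distinct.

We first construct finite-horizon markers for a subsequence. Under *every* process in the class, the early data that accompany a marker look like data from $R$.

**Lemma 7.** *Fix $T_0\ge1$ and $\eta>0$, and put $\eta_j=\eta2^{-j}$. There are a subsequence $\theta_1,\theta_2,\dots$, dates $T_0<T_1<\cdots$, and functions $g_j$ of $s_{T_j}$ with values in $[0,1]$, such that*
$$E^{\theta_j}g_j\ge1-\eta_j,\qquad E^Rg_j\le\eta_j,\qquad\|\theta_j-R\|_{T_{j-1}}\le\eta_j,\tag{5.4}$$
$$\sum_{h\in S^{T_{j-1}}}\big|E^Q[\mathbf 1_{C(h)}g_j]-R(h)E^Qg_j\big|\le\eta_j\rho_j\quad\text{for all }Q\in\Theta.\tag{5.5}$$
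*Here $\rho_j$ is the smallest positive value of $R(h)$ with $h\in S^{T_{j-1}}$.*

**Proof.** Given $T_{j-1}$, choose $\theta_j$ so far along the sequence that $\mu_R(\{\theta_j\})\le\eta_j/2$ and $\|\theta_j-R\|_{T_{j-1}}\le\eta_j\rho_j/2$. The function $\psi=\mathbf 1\{\hat\theta=\theta_j\}$ satisfies
$$E^{\theta_j}[1-\psi]=0,\qquad E^R[\psi-\mu_R(\{\theta_j\})]=0,\qquad\pm E^Q\big[(\mathbf 1_{C(h)}-\theta_j(h))\psi\big]=0$$
for all $Q\in\Theta$ and $h\in S^{T_{j-1}}$. These conditions are indexed by a compact space, consisting of two points and finitely many copies of $\Theta$. Apply Lemma 1 with tolerance $\eta_j\rho_j/(2|S|^{T_{j-1}})$ to obtain $g_j$. Choose $T_j>T_{j-1}$ beyond its horizon. The triangle inequality gives (5.4) and (5.5). $\square$

**Proof of Proposition 2(i).** Since $\mu_R$ is not a point mass, some Borel $B\subseteq F$ has $\alpha=\mu_R(B)\in(0,1)$. Let $P_B=R(\cdot\mid\hat\theta\in B)$. Then $P_B\in\Theta$ and $R\ge\alpha P_B$. Put $\gamma=(1-\alpha)/2$. Choose $0<\varepsilon\le\gamma/2$ with
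$$4\varepsilon+4\varepsilon/\gamma<\alpha/2,\tag{5.6}$$
and let $\eta=\varepsilon^2$, so that $2\eta\le\varepsilon$.

Approximating $\{\hat\theta\notin B\}$ in $R$-measure, choose an event $D$, determined by $s_{T_0}$ for some $T_0\ge1$, with $P_B(D)\le\eta$ and $R(D)\ge2\gamma-\eta$. Apply Lemma 7 and define
$$w_j=\prod_{i<j}(1-g_i),\qquad m_j=w_jg_j=w_j-w_{j+1},\qquad w_\infty=\lim_jw_j,\qquad b_j=E^R[\mathbf 1_Dw_j].$$
By (5.4), $b_j\ge2\gamma-2\eta\ge\gamma$. Since $\mathbf 1_Dw_j$ depends only on $s_{T_{j-1}}$, (5.5) gives $|E^Q[\mathbf 1_Dm_j]-b_jE^Qg_j|\le\eta_j$. In particular,
$$\gamma\,E^Qm_j\le E^Q[\mathbf 1_Dm_j]+\eta_j\quad\text{for all }Q\in\Theta.\tag{5.7}$$

*The contract.* When $h=s_{T_{j-1}}$ has $R(h)>0$, define
$$x_j(Q,s)=\frac{b_j\,E^Q[\mathbf 1_{C(h)}g_j]}{R(h)},\qquad L_j(Q,s)=Q(D)-\sum_{i<j}x_i(Q,s).$$
By (5.5), $|x_j-b_jE^Qg_j|\le\eta_j$, and so $|x_j-E^Q[\mathbf 1_Dm_j]|\le2\eta_j$. Summing,
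$$\big|L_j(Q,s)-E^Q[\mathbf 1_Dw_j]\big|\le2\eta\le\varepsilon.\tag{5.8}$$
Let $\tau$ be the first $j\ge1$ with $R(s_{T_{j-1}})>0$ and $L_j\le2\varepsilon$, and let $\tau=\infty$ if there is none. Let $\Omega_R$ be the support of $R$. Set
$$U(Q,s)=\frac1\varepsilon\mathbf 1_Dw_\infty-\mathbf 1\{\tau=\infty,\ s\in\Omega_R\}-\sum_{j\ge\tau}m_j .$$

This contract is block-prequential, and it consists of the following dated transfers.

- Bob receives $\mathbf 1_D/\varepsilon$ at $T_0$ and repays $\mathbf 1_Dm_j/\varepsilon$ at each $T_j$, $j\ge1$.
- He deposits $1$ at period zero. He recovers it at $T_{j-1}$ for the first $j$ with $\tau=j$ or $R(s_{T_{j-1}})=0$.
- He pays $m_j$ at $T_j$ if $\tau\le j$.

Their absolute values sum to at most $2/\varepsilon+3$.

*The informed expert.* Fix $Q\in\Theta$. If $E^Q[\mathbf 1_Dw_\infty]\ge\varepsilon$, the first term of $U$ has mean at least $1$. Otherwise (5.8) shows that $\tau<\infty$ on $\Omega_R$. In both cases the first two terms together have nonnegative mean.

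By (5.8), $\tau=j$ implies $E^Q[\mathbf 1_Dw_j]\le3\varepsilon$. Let $j^*$ be the first index satisfying this inequality; if there is none, the third term vanishes. Then $\tau\ge j^*$ on every path, and (5.7) gives
$$E^Q\sum_{j\ge\tau}m_j\le\frac{E^Q[\mathbf 1_Dw_{j^*}]+\eta}{\gamma}\le\frac{4\varepsilon}\gamma .$$
Hence $I(U)\ge-4\varepsilon/\gamma$.

*The uninformed expert.* Fix a strategy and let $q=\lambda_{P_B}(\tau<\infty)$. Since $P_B(\Omega_R)=1$, his payoff under $P_B$ is at most $\varepsilon-(1-q)$.

By (5.4), $E^{\theta_j}m_j\ge E^Rw_j-2\eta_j\ge1-2\eta$. Also $w_\infty\le1-m_j$, and for $i\le j$,
$$\sum_{l\ge\tau}m_l\ge\mathbf 1\{\tau\le i\}-(1-m_j).$$
So his payoff under $\theta_j$ is at most $4\varepsilon-\lambda_{\theta_j}(\tau\le i)$. By (5.1), as $j\to\infty$,
$$\lambda_{\theta_j}(\tau\le i)\to\lambda_R(\tau\le i)\ge\alpha\,\lambda_{P_B}(\tau\le i).$$
Letting $i\to\infty$, his worst-case payoff is at most $4\varepsilon-\alpha q$.

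Since $\max\{1-q,\alpha q\}\ge\alpha/2$, we get $V(U)\le4\varepsilon-\alpha/2$. By (5.6), $U$ screens. $\square$

**Proof of Proposition 2(ii).** Let $\theta_0$ be an atom of $\mu_R$ with weight $\alpha>0$, so that $R\ge\alpha\theta_0$. Let $h'$ be a shortest history with $d=R(h')-\theta_0(h')\ne0$, and let $h$ be $h'$ without its last outcome. Then $\theta_0(h)=R(h)$, and this common value $p$ is positive.

Fix $\varepsilon>0$. Dropping initial terms, write the converging sequence as $\theta_1,\theta_2,\dots$, with $\theta_k\ne\theta_0$ and $|\theta_k(h')-R(h')|\le\varepsilon|d|/2$. Choose nondecreasing integers $J(t)\ge1$ such that $\theta_k|_t\ge(\alpha/2)\theta_0|_t$ for all $k\ge J(t)$.

Put $b(Q)=(R(h')-Q(h'))/d$. Let $\tau$ be the first $t$ such that $s_t$ strictly extends $h$, $\theta_0(s_t)>0$ and
$$Q(s_t)/\theta_0(s_t)\le b(Q)+2\varepsilon ,$$
with $\tau=\infty$ if there is none. Define the prequential contract
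$$\begin{aligned}U={}&\frac2{\varepsilon|d|}\mathbf 1\big\{\hat\theta\notin\{\theta_0,\theta_1,\dots\}\big\}-\mathbf 1\{\hat\theta=\theta_0,\ s\in C(h),\ \tau=\infty\}\\&-\mathbf 1\{\tau<\infty,\ \hat\theta=\theta_k\text{ for some }k\ge J(\tau)\}.\end{aligned}$$
The two fines are mutually exclusive.

*The informed expert.* Fix $Q\in\Theta$. Let $q_k=\mu_Q(\{\theta_k\})$ and $\bar q=1-\sum_{k\ge0}q_k$. If $\bar q>\varepsilon|d|/2$, the bonus covers the fines in expectation. Otherwise,
$$|b(Q)-q_0|\le\varepsilon/2+\bar q/|d|\le\varepsilon .$$
The measure $Q-q_0\theta_0$ is singular to $\theta_0$, so $Q(s_t)/\theta_0(s_t)\to q_0$ almost surely under $\theta_0$. The first fine therefore has probability zero. If $\tau=t$ on some path, then
$$q_0+\frac\alpha2\sum_{k\ge J(t)}q_k\le\frac{Q(s_t)}{\theta_0(s_t)}\le q_0+3\varepsilon .$$
So the second fine arises only for indices $k$ in a tail of total weight at most $6\varepsilon/\alpha$. Hence $I(U)\ge-6\varepsilon/\alpha$.

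*The uninformed expert.* Fix a strategy and let $q=\lambda_{\theta_0}(\tau<\infty)$. His payoff under $\theta_0$ is $-(p-q)$. Under $\theta_k$ with $k\ge J(t)$ it is at most $-\lambda_{\theta_k}(\tau\le t)$. Let $k\to\infty$ and then $t\to\infty$. By (5.1), his worst-case payoff is at most $-\alpha q$. Thus $V(U)\le-\alpha p/2$, and $U$ screens when $\varepsilon<\alpha^2p/12$. $\square$

### 5.4. Dense elementary processes

**Proof of Proposition 3.** Let $\mathcal A$ be the countable algebra on $\Theta$ generated by the sets $\{Q:Q(h)>q\}$, with $h$ a history and $q$ rational. It generates the Borel sets of $\Theta$. An *audit* is a finite union $E$ of rectangles $M\times D$, where $M\in\mathcal A$ and $D$ is a finite-horizon event. There are countably many audits, and (5.1) applies to each. Define
$$e(P,E)=\max_{Q\in\Theta}P\{s:(Q,s)\in E\}.$$
An audit has finitely many distinct sections, so $e(\cdot,E)$ is continuous and convex. Let $W_E=\{P\in\Theta:e(P,E)<\varepsilon/2\}$, which is open in $\Theta$.

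The convex set $\Theta$ has no isolated points. So each nonempty open subset contains infinitely many elementary processes. Go through the countably many pairs consisting of an audit $E$ and a nonempty basic open subset of $W_E$, picking a new elementary process from that subset each time. This gives distinct $\theta_1,\theta_2,\dots\in F$ and audits $E_1,E_2,\dots$ such that $\theta_k\in W_{E_k}$, and $\{\theta_k:E_k=E\}$ is dense in $W_E$ for every $E$.

Let $N(Q)$ be the least $n$ with $\sum_{k>n}\mu_Q(\{\theta_k\})\le\varepsilon/2$. The test fails Bob exactly when, for some $k$,
$$\hat\theta(s)=\theta_k\quad\text{and}\quad\big[\,k>N(Q)\ \text{ or }\ (Q,s)\in E_k\,\big].$$
Each of the two causes fails an informed expert with probability at most $\varepsilon/2$. So $I(U)\ge1-\varepsilon$.

Suppose that some strategy passes with probability at least $p>0$ under every process in $\Theta$. Let
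$$c^*=\sup\{\lambda_P(E):E\text{ is an audit and }P\in W_E\}.$$
Choose $E$ and $P\in W_E$ with $\lambda_P(E)>c^*-p/4$. Choose $l>e(P,E)$ and an integer $m\ge1$ with $l+1/m<\varepsilon/2$. By continuity and density, infinitely many indices $k$ satisfy
$$E_k=E,\qquad e(\theta_k,E)<l,\qquad\lambda_{\theta_k}(E)>c^*-p/4 .$$
Since $N$ is finite, we can successively choose $k_1<\dots<k_{m+1}$ among them with $\lambda_{\theta_{k_i}}(N\ge k_{i+1})\le p/4$ for $i\le m$. Put
$$M_i=\{Q:k_i\le N(Q)<k_{i+1}\},\qquad D_i=\{\hat\theta=\theta_{k_i}\},\qquad P'=\frac1m\sum_{i=1}^m\theta_{k_i}.$$

To pass under $\theta_{k_i}$, Bob must avoid $E$ and have $N\ge k_i$. Hence $\lambda_{\theta_{k_i}}((M_i\times D_i)\setminus E)\ge3p/4$. Averaging over $i$,
$$\lambda_{P'}\Big(E\cup\bigcup_{i\le m}M_i\times D_i\Big)>c^*+p/2 .$$

The sets $M_i$ are disjoint, and $P'(D_i)=1/m$. Approximating in the two marginals of $\lambda_{P'}$, replace the $M_i$ by disjoint sets $M_i'\in\mathcal A$ and the $D_i$ by finite-horizon events $D_i'$. Do this closely enough that $P'(D_i')<\varepsilon/2-l$ and that the audit $E'=E\cup\bigcup_iM_i'\times D_i'$ has $\lambda_{P'}(E')>c^*$. Each $Q$ belongs to at most one $M_i'$, so
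$$e(P',E')\le e(P',E)+\max_iP'(D_i')<\varepsilon/2 .$$
Thus $P'\in W_{E'}$, which contradicts the definition of $c^*$. So $V(U)=0$. $\square$

### 5.5. The examples

**Proof of Corollary 1.** Each class is defined by linear equalities among probabilities of finite-horizon events, so each is closed.

(i) For the class of all processes, $F$ consists of the point masses. For exchangeable processes, $F$ consists of the independent, identically distributed processes (De Finetti, 1937), which are identified by limiting frequencies. Both sets are compact, and Proposition 1 applies.

For the remaining parts we use the ergodic decomposition theorem of Farrell (1962) and Varadarajan (1963). In our terms, the processes invariant under a countable group of homeomorphisms of $\Omega$, if there are any, form a De Finetti class whose elementary processes are the ergodic ones. The same holds for stationary processes, with $\hat\theta$ given by limiting frequencies of blocks.

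(ii) Ergodic processes are dense among stationary ones (Parthasarathy, 1961). So Proposition 3 applies. Proposition 2(ii) also applies, with $R$ an equal mixture of two constant paths.

Partial exchangeability is invariance under the group generated by swaps of two initial histories with the same first outcome and transition counts. Label two outcomes $0$ and $1$. For $k\ge2$, let $\theta_k$ be the Markov chain on these outcomes that starts at $0$, moves from $0$ to $1$ with probability $1/2$, and moves from $1$ to $0$ with probability $1/k$.

A partially exchangeable process that is absolutely continuous with respect to $\theta_k$ is recurrent. By Diaconis and Freedman (1980) it is a mixture of Markov chains, and its first outcome and transition frequencies force it to equal $\theta_k$. So $\theta_k$ is extreme, hence elementary.

The limit of $\theta_k$ gives probability $2^{-m}$ to the path with $m\ge1$ zeros followed only by ones. The point mass on each such path is partially exchangeable, hence elementary. So the limit is not elementary and its prior has atoms. Proposition 2(ii) applies.

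(iii) Glasner and Weiss (1997) prove that the ergodic measures on $\{0,1\}^\Gamma$ form a closed set if $\Gamma$ has property (T), and are dense among the invariant measures otherwise. Apply Propositions 1 and 3, respectively. $\square$
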